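# On the number of folds, and why they should be random, in cross-fitting with correlated units

Claude

*Autonomous unpublished manuscript*

**Abstract.** As-independent cross-fitting assigns correlated units to $k$ folds uniformly at random. We ask whether the value of $k$, or the randomness of the assignment, matters for validity. Both do. On any dependency graph of bounded degree, random folds remove the empirical process term for every consistent learner, provided a slightly larger training sample carries bounded $\chi^2$-information about a *single* held-out covariate. The graph need not be known. Consequently, every stationary field with finite-range dependence has a critical training fraction, below which all consistent learners are safe and above which some are not. In one two-way clustered design, three folds are valid and four are not. For maximum degree $\Delta$ and bounded information, dependence inflates the worst-case error by a factor $k^{\Delta/2+O(\sqrt\Delta)}$, capped at order $\sqrt n$. Randomness is essential: on the same time series, interleaved folds can be worse than random folds by a factor of order $\sqrt n$.

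## 1 Introduction

Cross-fitting lets an analyst plug an arbitrary prediction algorithm into a semiparametric estimator. Nuisance functions are learned on one part of the sample and evaluated on another. For independent units, this makes the empirical process term negligible whenever the learner is consistent (Schick, 1986; Chernozhukov et al., 2018).

For correlated units, two strategies dominate. The first removes from the training set every unit that is close to the evaluation fold (Chiang et al., 2022; Semenova et al., 2023; Emmenegger et al., 2025; Yu et al., 2026). This requires knowing the dependence structure, and it can discard most of the sample. The second gives up splitting and restricts the learner, through stability (Cao and Leung, 2025) or empirical process conditions (Chen and Chiang, 2026).

Balkus, Laith and Hejazi (2026) advocate a third strategy, *as-independent* cross-fitting, which splits at random and ignores the dependence. Some restriction on the data must be expected. Young (2026) shows that a memorizing learner defeats random-fold cross-validation when features are shared within blocks, and Yu et al. (2026) find finite-sample bias in network experiments. Gradina (2026) compares partitions by their variance for linear smoothers, and finds that interleaved folds can be optimal.

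The as-independent procedure has two ingredients: a number of folds and a uniformly random assignment. The argument of Balkus et al. uses neither. Do they matter?

To see the difficulty, suppose the training fold changes the density of each held-out covariate by a bounded factor. A learner with error $\delta$ can then shift the expected score of any one held-out unit by an amount of order $\delta$. Information bounds in the style of Xu and Raginsky (2017) or Bu et al. (2020) stop there. Inference requires order $\delta/\sqrt n$, so the shifts must cancel. Local dependence does not by itself ensure this, because conditioning on the training fold links distant units through paths of training units. We show that the cancellation can fail completely for a fixed partition, and that a random partition forces it.

**Contribution.** Section 2 bounds the worst-case empirical process term from above and below by the information about one covariate. The upper bound needs neither knowledge of the graph nor any restriction on the learner. Its proof rests on a Riccati inequality in the size of the training set. Section 3 derives a sharp threshold in the training fraction, determines the exponential cost of the degree, and separates random from interleaved folds. Section 4 discusses what remains open.

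## 2 Cross-fitting theory

### 2.1 Setup

Let $X_1,\dots,X_n$ take values in a standard Borel space, with marginals $\mathsf P_i$ and average marginal $\mathsf P=n^{-1}\sum_i\mathsf P_i$. Let $L_i=L(X_i)$ be the covariate, also standard Borel, and let $\mathsf P_L$ be its law under $\mathsf P$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathsf P_L)$.

We consider errors in the estimating function of the form
$$(\hat f-f)(x)=w(x)\,\hat u(L(x)),$$
where $w$ is fixed, $|w|\le1$, and $\hat u$ is learned. Taking $L(x)=x$ and $w=1$ allows arbitrary errors. The error of the usual one-step estimator is a sum of three such terms, with $L$ the confounders.

**Definition 1 (As-independent split).** Let $\pi$ be a uniform permutation of $\{1,\dots,n\}$, independent of the data. Put $T_j=\{\pi(1),\dots,\pi(j)\}$ and $I=\pi(n)$. Let $\mathcal G_j$ be generated by $(\pi(h),X_{\pi(h)})_{h\le j}$ and an independent random seed. The training set is $T_m$, the evaluation set has size $N=n-m$, and $k=n/N$. A *learner* is any $\mathcal G_m$-measurable random function $\hat u$.

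The empirical process term and its worst case are
$$Z=\frac1N\sum_{i\notin T_m}w(X_i)\hat u(L_i)-\mathsf P(w\hat u),\qquad R(m)=\sup\big\{\mathbb E|Z|:\ |w|\le1,\ \mathbb E\|\hat u\|^2\le1\big\}.$$
A learner with mean squared error $\delta^2$ therefore has $\mathbb E|Z|\le\delta R(m)$. For i.i.d. units, $R(m)\le N^{-1/2}$.

This centering is the one in the corollaries of Balkus et al. Their main theorem concerns $Z-\mathbb E[Z\mid\mathcal G_m]$, to which our upper bounds apply with an extra factor of two.

**Definition 2 (Covariate information).** For $i\notin S$, let $q_i^S$ be the density with respect to $\mathsf P_L$ of the law of $L_i$ given $X_S$. For $0\le j\le n-1$, set
$$K(j)=\mathbb E\|q_I^{T_j}\|^2,$$
with $K(j)=\infty$ if the density fails to exist with positive probability.

For identical marginals, $K(j)-1$ is the $\chi^2$-information that $j$ random units carry about one further covariate. By Jensen's inequality, $K$ is nondecreasing. It is at most $J$ if the covariate has $J$ levels, and at most $C$ if the conditional densities are bounded by $C$. For jointly Gaussian data with a common marginal and scalar $L$, it is the average ratio of marginal to conditional variance. A continuous covariate shared exactly within clusters makes it infinite.

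### 2.2 Main Theorem

Fix an undirected graph $G$ on the units, with neighborhoods $\Gamma(i)$ and maximum degree at most $\Delta\ge1$. Let $F_i$ be the set of units outside $\Gamma(i)\cup\{i\}$.

**Assumption 1 (Local dependence).** For every $i$, $X_i$ is independent of $X_{F_i}$.

To cover mixing data as well, we measure the failure of this assumption by
$$\gamma^2=\frac1n\sum_i\mathbb E\int\Big(\frac{d(\mathsf P_{X_i\mid X_{F_i}}-\mathsf P_i)}{d\mathsf P}\Big)^2d\mathsf P,$$
taken to be infinite if a density does not exist. Assumption 1 says that $\gamma=0$.

Let $b_i^S$ be the $\mathsf P_L$-density of the signed measure $\mathbb E[w(X_i)1\{L_i\in\cdot\}\mid X_S]$. Then $|b_i^S|\le q_i^S$, and $\mathbb E[b_i^S\mid X_{S'}]=b_i^{S'}$ for $S'\subset S$. Put $b=n^{-1}\sum_ib_i^\emptyset$, so that $\mathsf P(w\hat u)=\langle\hat u,b\rangle$, and define
$$\bar b_j=\frac1{n-j}\sum_{i\notin T_j}b_i^{T_j},\qquad\rho_w(j)^2=\mathbb E\|\bar b_j-b\|^2 .$$
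When $w=1$, $\bar b_j$ is the predictive density $\bar q_j$ of a random held-out covariate.

We need two lemmas. The first is a ghost-sample argument that reduces $Z$ to predictive densities.

**Lemma 1 (Reduction to predictive densities).** If $1\le\ell\le N/2$ and $K(m+\ell)<\infty$, then every learner with $\mathbb E\|\hat u\|^2\le1$ satisfies
$$\mathbb E|Z|\le\rho_w(m+\ell)+12\rho_1(m)+3\sqrt{2/\ell}.$$

*Proof.* Define $Z'$ and $Z''$ like $Z$, with the same $\hat u$, but averaging over $T_{m+\ell}\setminus T_m$ and over the complement of $T_{m+\ell}$ respectively. Since $NZ=\ell Z'+(N-\ell)Z''$, we have $|Z'-Z''|\le2|Z'-Z|$. Hence
$$|Z|\le\operatorname{sgn}(Z')Z''+3|Z'-Z|.$$
The sign is $\mathcal G_{m+\ell}$-measurable, so the first term has expectation
$$\mathbb E\big[\operatorname{sgn}(Z')\langle\hat u,\bar b_{m+\ell}-b\rangle\big]\le\rho_w(m+\ell).$$

Given $\mathcal G_m$ and all the data, $Z'-Z$ is the error of the mean of a simple random sample of size $\ell$ from the numbers $w(X_i)\hat u(L_i)$, $i\notin T_m$. Split $\hat u$ according to whether $\bar q_m\le2$. The part on $\{\bar q_m\le2\}$ contributes a second moment of at most
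$$\ell^{-1}\,\mathbb E\int\hat u^2\bar q_m1\{\bar q_m\le2\}\,d\mathsf P_L\le2/\ell.$$
The other part contributes a first absolute moment of at most
$$2\,\mathbb E\int|\hat u|\bar q_m1\{\bar q_m>2\}\,d\mathsf P_L\le4\,\mathbb E\langle|\hat u|,|\bar q_m-1|\rangle\le4\rho_1(m).\qquad\square$$

The second lemma is the main step. Put
$$a_i^S=b_i^S-b_i^\emptyset,\qquad M(S)=\frac1{n-|S|}\sum_{i\notin S}a_i^S,\qquad\phi_j=\mathbb E\|M(T_j)\|^2,\qquad k_j=\frac n{n-j}.$$

**Lemma 2 (Riccati inequality).** Let $\Delta\le j\le n-1$, and let $K(j)$ and $\gamma$ be finite. Then $\phi_0\le\dots\le\phi_j<\infty$, and
$$\phi_j\le\Delta\sqrt{k_j^\Delta K(j)\,(\phi_j-\phi_{j-\Delta})}+\gamma\sqrt{\phi_j}.\tag{1}$$

With $\gamma=0$ and $\lambda(p)=n\phi_{pn}$, this is a discrete form of $\lambda'\ge c\lambda^2$. A large value of $\lambda$ would force a blow-up at a slightly larger training fraction.

The telescoping over a randomly revealed set follows the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). The change of measure is in the spirit of Russo's formula, and Aizenman and Newman (1984) integrate a Riccati inequality in the opposite direction for percolation.

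*Proof.* We have $M(T_h)=\mathbb E[a_I^{T_h}\mid\mathcal G_h]$ and $\mathbb E[a_I^{T_{h+1}}\mid\pi,X_{T_h}]=a_I^{T_h}$. Thus $(M(T_h))_{h\le j}$ is a square-integrable martingale. Writing $d(S,v)=\mathbb E\|M(S\cup\{v\})-M(S)\|^2$ for deterministic $S$ and $v$, orthogonality of increments gives
$$\sum_{|S|=h,\ v\notin S}d(S,v)=n\binom{n-1}h(\phi_{h+1}-\phi_h).\tag{2}$$

Let $T=T_j$ and $T^\circ=T\setminus\Gamma(I)$. Given $\pi$ and $X_{T^\circ}$, the function $M(T^\circ)$ is known and $a_I^T-a_I^{T^\circ}$ has mean zero. Therefore
$$\phi_j=\mathbb E\langle a_I^T,M(T)\rangle=\mathbb E\langle a_I^T-a_I^{T^\circ},M(T)-M(T^\circ)\rangle+\mathbb E\langle a_I^{T^\circ},M(T)\rangle .$$
Here $\mathbb E\|a_I^T-a_I^{T^\circ}\|^2\le\mathbb E\|b_I^T\|^2\le K(j)$. Also, $a_i^{F_i}$ is the $\mathsf P$-conditional expectation, given $L$, of $w$ times the density appearing in $\gamma$. Since $T^\circ\subset F_I$ and $I$ is uniform, Jensen's inequality gives $\mathbb E\|a_I^{T^\circ}\|^2\le\gamma^2$. By Cauchy–Schwarz, it remains to show that
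$$\mathbb E\|M(T)-M(T^\circ)\|^2\le\Delta^2k_j^\Delta(\phi_j-\phi_{j-\Delta}).\tag{3}$$

List the neighbors of each unit $i$ in a fixed order $v_1,v_2,\dots$, and delete them from $T$ one at a time. Conditionally on $T$ and $I=i$, Cauchy–Schwarz bounds the left side of (3) by
$$\Delta\sum_{t:\,v_t\in T}d\big(T\setminus\{v_1,\dots,v_t\},v_t\big).$$
Each pair $(T,i)$ has probability $1/\{n\binom{n-1}j\}$.

A given pair $(S,v)$ with $|S|=j-1-r$ arises from at most $\Delta\binom{\Delta-1}r$ pairs $(T,i)$. Indeed, $i$ must be a neighbor of $v$, and $T$ consists of $S$, $v$, and $r$ neighbors of $i$ listed before $v$. By (2), the left side of (3) is at most
$$\Delta^2\sum_{r=0}^{\Delta-1}\binom{\Delta-1}r\frac{\binom{n-1}{j-1-r}}{\binom{n-1}j}\,(\phi_{j-r}-\phi_{j-r-1}).$$
With $x=j/(n-j)$, the ratio of binomial coefficients is at most $x^{r+1}$. Finally, $\binom{\Delta-1}rx^{r+1}\le(1+x)^\Delta=k_j^\Delta$, and the sum telescopes. $\square$

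**Theorem 1 (One unit controls the fold).** The following hold for any joint law of the data and any graph $G$.

(a) If $\ell$ is a positive multiple of $\Delta$ with $\ell\le N/(4\Delta)$, then
$$R(m)\le60\left(\sqrt{\frac{\Delta^3k^\Delta K(m+2\ell)}\ell}+\gamma\right).$$

(b) If $1\le\ell\le m$, then
$$R(m)\ge\frac{\sqrt{\ell\,\{K(m-\ell)-1\}}}n.$$

Under Assumption 1, with $\Delta$ and $k$ bounded and $\ell$ a small multiple of $n$, both bounds are on the scale $n^{-1/2}$. They evaluate $K$ at training fractions that can be taken arbitrarily close together.

*Proof.* (a) Assume the right side is finite, and call the square root $Q$. For $h\le m+2\ell$,
$$k_h^\Delta\le k^\Delta\{1-1/(2\Delta)\}^{-\Delta}\le2k^\Delta .$$
Take $j\in\{m,m+\ell\}$ and suppose $\phi_j>4\gamma^2$. For $h=j+\Delta,j+2\Delta,\dots,j+\ell$, monotonicity gives $\gamma\sqrt{\phi_h}\le\phi_h/2$. Then (1) yields
$$\frac1{\phi_{h-\Delta}}-\frac1{\phi_h}\ge\frac{\phi_h-\phi_{h-\Delta}}{\phi_h^2}\ge\frac1{8\Delta^2k^\Delta K(m+2\ell)}.$$
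Summing these $\ell/\Delta$ inequalities gives $\phi_j\le8Q^2$. So in all cases $\sqrt{\phi_j}\le3Q+2\gamma$.

Next, $\bar b_j-b-M(T_j)$ is the error of the mean of a simple random sample of size $n-j$ from the functions $b_i^\emptyset$. Its mean squared norm is at most $K(0)/(n-j)\le Q^2$. Hence $\rho_w(j)\le4Q+2\gamma$ for every $w$. Lemma 1 now gives $R(m)\le13(4Q+2\gamma)+5Q$.

(b) Take $w=1$, and first suppose $K(m-\ell)<\infty$. For $i\notin T_{m-\ell}$, put $c_i=q_i^{T_{m-\ell}}-1$. Let $\bar c$ be the average of the $c_i$ over $i\notin T_m$. The learner $\hat u=\bar c$ has $\mathbb EZ=\mathbb E\|\bar c\|^2$, as one sees by conditioning on $\pi$ and $X_{T_{m-\ell}}$. Hence $R(m)^2\ge\mathbb E\|\bar c\|^2$.

Given $\mathcal G_{m-\ell}$, $\bar c$ is the mean of $N$ vectors sampled without replacement from $N+\ell$. The finite-population variance formula gives
$$\mathbb E\|\bar c\|^2\ge\frac\ell{N(N+\ell-1)}\,\mathbb E\|c_I\|^2\ge\frac\ell{n^2}\{K(m-\ell)-1\}.$$
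If $K(m-\ell)=\infty$, apply this to finite discretizations of $L$. Along refining partitions that generate the Borel sets, their values of $K(m-\ell)$ increase to infinity. $\square$

If $N\ge4\Delta^2$, we may take $\ell\ge N/(8\Delta)$ in part (a). This gives, for an absolute constant $C$,
$$R(m)\le C\Big(\Delta^2\sqrt{k^{\Delta+1}K(n-1)/n}+\gamma\Big).\tag{4}$$

Now let $X=(L,A,Y)$, with $A$ binary and $|Y|\le1$. Let $g(L)$ be the propensity score and $\mu(L)$ the regression of $Y$ on $L$ among the treated, both under $\mathsf P$. The one-step estimator $\hat\psi$ of the counterfactual mean averages cross-fitted versions of $f=\mu+A(Y-\mu)/g$ over $k$ equal random folds.

**Corollary 2 (One-step estimation).** Suppose Assumption 1 holds, $\Delta$ and $k$ are fixed, and $K(\lfloor sn\rfloor)=O(1)$ for some $s\in(1-1/k,1)$. Suppose that in each fold $|\hat\mu|\le1$, that $g$ and $\hat g$ lie in $[c,1]$ for some $c>0$, and that
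$$\|\hat\mu-\mu\|+\|\hat g-g\|=o_{\mathbb P}(1),\qquad\|\hat\mu-\mu\|\,\|\hat g-g\|=o_{\mathbb P}(n^{-1/2}).$$
Then $\hat\psi=n^{-1}\sum_if(X_i)+o_{\mathbb P}(n^{-1/2})$.

*Proof.* Write
$$\hat f-f=(\hat\mu-\mu)+AY(1/\hat g-1/g)-A(\hat\mu/\hat g-\mu/g).$$
Each term has the form $w\hat u$, and $\mathbb E\|\hat u\|^2\to0$ by bounded convergence. Theorem 1(a) gives $R(m)=O(n^{-1/2})$, so the empirical process terms are $o_{\mathbb P}(n^{-1/2})$. So is the remainder $\mathsf P(\hat f-f)=\int(\hat\mu-\mu)(1-g/\hat g)\,d\mathsf P_L$. $\square$

These are the conditions that one imposes on the learners for independent data.

## 3 Applications

We now turn to clustered, network and time series data. Two of the lower bounds use the following construction. It combines randomized response (Warner, 1965) with additive secret sharing for a general access structure (Benaloh and Leichter, 1990). Call a set of vertices a *backbone* if it induces a connected subgraph and every other vertex has a neighbor in it.

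**Lemma 3 (A summary hidden in the outcomes).** Let $H$ be a connected graph on $s$ vertices, none adjacent to all the others. There exist data $X_i=(L_i,A_i,Y_i)$ on $H$ and a random function $\sigma:[0,1]\to\{\pm1\}$ with the following properties, where $w_i=1-2A_i$.

1. Within each unit, $L_i,Y_i\sim\mathrm{Unif}[0,1]$ and $A_i\sim\mathrm{Ber}(1/2)$ are independent. Any set of units containing no backbone is i.i.d., and Assumption 1 holds for $H$.
2. The density of $L_i$ given all other units lies in $[1/4,4]$.
3. Every backbone $D$ determines $\sigma$ through $X_D$. Moreover, $\mathbb E\sigma(l)=0$ for all $l$, and $\mathbb E[w_i\sigma(L_i)]\ge1/9$ for all $i$.

*Proof.* Draw the pairs $(L_i,A_i)$ independently. Cut $[0,1]$ into $s$ equal bins, and let $S_h$ be the sum of $w_i$ over the units in bin $h$. Independently across bins, give $\sigma$ the value $1$ on bin $h$ with probability $\frac12+\frac16\operatorname{sgn}S_h$, and the value $-1$ otherwise.

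For each backbone $D$ independently, hand its members random vectors in $\{\pm1\}^s$, uniform subject to their coordinatewise product being $\sigma$. Let the binary expansion of $Y_i$ list the shares held by unit $i$, followed by fresh fair bits.

Any proper subset of the shares for $D$ is uniform and independent of $(L,A,\sigma)$. So a set containing no backbone is i.i.d. with the stated marginal. A backbone inside $\{i\}\cup F_i$ would have to contain $i$ in order to dominate it, and would then equal $\{i\}$ by connectedness. This is excluded by hypothesis, which proves property 1.

Changing $(L_i,A_i)$ affects at most two bins, so it changes the likelihood of $\sigma$ by a factor of at most $4$. The density of $L_i$ given $\sigma$ and $(L_j,A_j)_{j\ne i}$ therefore lies in $[1/4,4]$. The other units are functions of these variables and independent coins, which proves property 2.

Symmetry gives $\mathbb E\sigma(l)=0$. Let $S'$ be the sum of the other signs in the bin of unit $i$. It is symmetric and independent of $w_i$, so
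$$\mathbb E[w_i\sigma(L_i)]=\tfrac13\mathbb E\operatorname{sgn}(1+S')\ge\tfrac13\mathbb P(S'=0)\ge\tfrac13(1-1/s)^{s-1}\ge\tfrac19.\qquad\square$$

For these data, take $\hat g=g=1/2$ and $\hat\mu=\mu+\hat u$. Then $\hat f-f=w\hat u$ and $\mathsf P(w\hat u)=0$. So $Z$ is exactly the difference between the one-step estimator and its oracle version on the evaluation fold.

### 3.1 Clustered Data

Consider a sparse two-way design, with $n$ a multiple of six. Group the units into columns of three, and pair them into rows by a uniformly random perfect matching. Let
$$X_i=L_i=\alpha_{\mathrm{row}(i)}+\beta_{\mathrm{col}(i)}\pmod n,$$
where the row and column effects are independent and uniform on $\mathbb Z_n$. We condition on the design, so Assumption 1 holds with $\Delta=3$.

**Corollary 3 (Three folds, but not four).** Let $m/n\to p\in(0,1)$.

(a) If $p<1/\sqrt2$, then $R(m)=O_{\mathbb P}(n^{-1/2})$, where the probability refers to the design.

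(b) If $p>1/\sqrt2$, there is $c>0$ such that, for large $n$ and every $\delta>0$, some learner with $|\hat u|\le\delta$ has $Z\ge c\delta$ with overall probability at least $c$.

Thus $k=2$ and $k=3$ are valid for all consistent learners, and no fixed $k\ge4$ is.

*Proof.* View each unit as an edge joining its row to its column. If the endpoints of $i$ are connected by edges of $S$, then $L_i$ is an alternating sum of covariates in $S$. Otherwise $L_i$ is uniform given $X_S$. To see this, take the component of one endpoint, add a constant to its row effects and subtract it from its column effects. This fixes $X_S$ and shifts $L_i$. Hence
$$K(j)=1+(n-1)\eta_j,\qquad\eta_j=\mathbb P\big(I\text{ lies on a cycle of }T_j\cup\{I\}\mid\text{design}\big).$$

(a) Count the cycles through a given unit that use $h\le n/3$ rows, by exposing the matching along the cycle. There are $2^{h-1}$ ways to leave the intermediate columns. The last row returns to the first column with probability at most $2/(n-2h+1)\le6/n$. For $j\le s(n-1)$, the other $2h-1$ units of the cycle all lie in $T_j$ with probability at most $s^{2h-1}$. Thus
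$$\mathbb E\eta_j\le\frac6n\sum_{h\ge1}2^{h-1}s^{2h-1}=O(1/n)\qquad\text{if }s<1/\sqrt2 .$$
So $K(j)=O_{\mathbb P}(1)$, and Theorem 1(a) applies with any $s\in(p,1/\sqrt2)$.

(b) Now view the rows as edges of a cubic multigraph on the columns. Call a row open if both its units lie in $T_m\cup\{I\}$. The count above shows that the expected number of cycles of each fixed length is bounded. Locally, therefore, the open rows converge to bond percolation with parameter $\theta=p^2>1/2$ on the cubic tree.

For any $r$, the number of open rows lying on open cycles is at least the number of edges minus the number of vertices in components with more than $r$ vertices. Divide the expectation of this difference by $n/3$, let $n\to\infty$, and then let $r\to\infty$. The limit is
$$\tfrac32\theta(1-z^4)-(1-z^3)=\tfrac12(1-z)^3>0.$$
Here $z=(1-\theta)/\theta$, the smaller root of $z=1-\theta+\theta z^2$, is the probability that a given edge does not join a given endpoint to infinity. It follows that $\liminf\mathbb E\eta_m>0$.

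Let $D$ be the number of held-out covariates that the training fold determines, and let $\hat u$ be $\delta$ times the indicator of their values. With $w=1$,
$$Z\ge\delta D\Big(\frac1N-\frac1n\Big)=\delta\,\frac mn\,\frac DN .$$
Since $0\le D/N\le1$ and $\mathbb E[D/N]=\mathbb E\eta_m$, the claim follows. $\square$

With $\delta=n^{-1/3}$, the learner in (b) has mean squared error $o(n^{-1/2})$. Replacing each covariate by a fresh one with probability $n^{-2}$ gives the joint law full support and leaves the failure intact. So the clustered-data corollary of Balkus et al. needs a further hypothesis, even under absolute continuity.

### 3.2 Network and Spatial Data

The factor $k^\Delta$ in Theorem 1 arose from a change of measure, and one might take it for an artifact. In fact both its base and its leading exponent are correct.

Fix an integer $k\ge2$ dividing $n$, and let $m=n(1-1/k)$. Let $R^*_n(\Delta)$ be the supremum of $R(m)$ over all laws with $K(n-1)\le4$ that satisfy Assumption 1 for some graph of maximum degree at most $\Delta$.

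**Corollary 4 (The cost of the degree).** There are $c,C>0$, depending only on $k$, such that for $16\le\Delta\le n/2$,
$$c\min\Big\{1,\frac{k^{\Delta-5\sqrt\Delta}}n\Big\}\le R_n^*(\Delta)^2\le C\min\Big\{1,\frac{\Delta^4k^\Delta}n\Big\}.$$

*Proof.* Cauchy–Schwarz gives $R(m)\le1+\sqrt{K(m)}\le3$. This proves the upper bound when $N<4\Delta^2$, and together with (4) it proves it otherwise.

For the lower bound, set
$$r=\lfloor\sqrt\Delta\rfloor-1,\qquad t=\big\lfloor\min\{k^{r^2-1}2^{-r-1},\,n/r^2\}\big\rfloor\ge2 .$$
Build $H$ from $t$ layers. Each layer is a clique on $r^2$ vertices, divided into $r$ numbered groups of size $r$. Groups with the same number in consecutive layers are completely joined. The degrees are at most $r^2-1+2r\le\Delta$, and the number of vertices is
$$s=tr^2\ge\tfrac12\min\{k^{\Delta-5\sqrt\Delta},n\}.$$
Take $B=\lfloor n/s\rfloor$ independent blocks, each distributed as in Lemma 3, with hidden functions $\sigma_1,\dots,\sigma_B$. They contain at least $n/2$ units. Make the remaining units i.i.d. with the same marginal. Then $K(n-1)\le4$.

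Call a block *good* if every two consecutive layers are joined by an edge between training units. The training units of a good block form a backbone. If two consecutive layers are not so joined, then for each of the $r$ group numbers, one of the two groups is entirely held out. This has probability at most $2^rk^{-r^2}$. So a block fails to be good with probability at most $1/(2k)$, and each of its units is held out from a good block with probability at least $1/(2k)$.

Use the learner
$$\hat u=\delta B^{-1/2}\sum_{\beta\text{ good}}\sigma_\beta .$$
The $\sigma_\beta$ are independent and centered, so $\mathbb E\|\hat u\|^2\le\delta^2$. Write $Z=\delta B^{-1/2}N^{-1}(U_1+U_2)$, where $U_1$ collects the terms $w_i\sigma_\beta(L_i)$ with $i$ in block $\beta$, and $U_2$ collects the rest. Then $|U_1|\le N$, and Lemma 3 gives
$$\mathbb EU_1\ge\frac19\cdot\frac n2\cdot\frac1{2k}=\frac N{36}.$$

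For $U_2$, condition on $\pi$ and treat the leftover units as one more block, never good. Group the terms by the ordered pair consisting of $\beta$ and the block $\beta'$ of $i$. Each group has mean zero given either block, and its second moment is at most the number of held-out units in $\beta'$. Groups belonging to different unordered pairs are orthogonal. Hence $\mathbb EU_2=0$ and $\mathbb EU_2^2\le2BN\le2kN^2$. We conclude that
$$\mathbb EZ\ge\frac\delta{36\sqrt B},\qquad\mathbb EZ^2\le\frac{(2+4k)\delta^2}B.\tag{5}$$
Since $B\le n/s$, the lower bound follows. $\square$

Both inequalities in (5) survive averaging over the $k$ folds. By the Paley–Zygmund inequality, the cross-fit one-step estimator then differs from its oracle by at least $c\delta\sqrt{s/n}$ with probability bounded away from zero.

This gives a sharp threshold for the degree. Consider learners with root mean squared error $n^{-a}$, where $0<a<1/2$. If $\Delta\le(2a-\varepsilon)\log_kn$, then $Z=o_{\mathbb P}(n^{-1/2})$ throughout the class. If $\Delta\ge(2a+\varepsilon)\log_kn$, this can fail. At the customary rate $a=1/4$, the threshold is $\frac12\log_kn$, far below the polynomial growth allowed in the network corollary of Balkus et al.

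**Denser graphs and mixing fields.** A smaller training set removes the exponential. If $m=\lfloor n/(\Delta+1)\rfloor$, then $(n/N)^{\Delta+1}\le4$. For bounded $K(n-1)$ and $N\ge4\Delta^2$, (4) becomes
$$R(m)=O(\Delta^2/\sqrt n+\gamma).$$
For example, suppose the units lie on $\mathbb Z^d$ with a common marginal, and the $\chi^2$-information between a unit and everything beyond distance $r$ decays exponentially in $r$. Joining units within distance $C\log n$ makes $\gamma\le n^{-1/2}$ and $\Delta=O(\log^dn)$. Training on a random fraction of order $\log^{-d}n$ then gives $R(m)=O(n^{-1/2}\log^{2d}n)$, without using the locations of the units.

### 3.3 Time Series Data

Let $(X_t)_{t\in\mathbb Z^d}$ be stationary, and suppose sets of sites more than a fixed distance apart are independent. The case $d=1$ is a finitely dependent time series. We observe a cube of $n$ sites, so Assumption 1 holds with a fixed $\Delta$.

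Let $B_s$ contain each nonzero site independently with probability $s$, and define
$$K_\infty(s)=\mathbb E\|q_0^{B_s}\|^2,\qquad p_*=\sup\{s\in[0,1]:K_\infty(s)<\infty\}.$$

**Corollary 5 (Critical training fraction).** Let $m/n\to p\in(0,1)$.

(a) If $p<p_*$, then $Z=o_{\mathbb P}(n^{-1/2})$ for every $w$ and every learner with $\|\hat u\|=o_{\mathbb P}(1)$.

(b) If $p>p_*$, then for $w=1$ there is a learner with $\|\hat u\|\to0$ and $\sqrt nZ\to\infty$ in probability.

*Proof.* (a) Choose $s\in(p,p_*)$ and an admissible $\ell$ of order $n$ with $\limsup(m+2\ell)/n<s$. A Bernoulli sample is uniform given its size. So stationarity and monotonicity give
$$K_\infty(s)\ge\mathbb P\{\mathrm{Bin}(n-1,s)\ge m+2\ell\}\,K(m+2\ell).$$
The probability tends to one, and Theorem 1(a) gives $R(m)=O(n^{-1/2})$. Apply this to $\hat u1\{\|\hat u\|\le\varepsilon_n\}$, with $\varepsilon_n\to0$ slowly.

(b) Fix $s\in(p_*,p)$ and a large number $\Lambda$. For a finite partition of the covariate space, let the vector $h$ list an orthonormal basis of the centered functions that are constant on its cells. For a finite window $W$, put
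$$c_0=\mathbb E[h(L_0)\mid B_s,X_{B_s\cap W}],\qquad\Sigma=\mathbb E[c_0c_0^\top]\preceq\mathrm{Id}.$$
As the partition is refined and $W$ grows, $\operatorname{tr}\Sigma$ increases to $K_\infty(s)-1=\infty$ by martingale convergence. Fix both so that $\operatorname{tr}\Sigma\ge\Lambda$.

Let $S=T_{\lfloor sn\rfloor}$ and $N'=n-|S|$. For $i\notin S$, put $c_i=\mathbb E[h(L_i)\mid S,X_{S\cap(i+W)}]$ and $\xi_i=1\{i\notin T_m\}-N/N'$. Define
$$U=\frac1{\sqrt n}\sum_{i\notin S}\xi_ic_i,\qquad V=\frac1{\sqrt n}\sum_{i\notin S}\xi_i\{h(L_i)-c_i\},\qquad V'=\frac N{N'\sqrt n}\sum_{i\notin S}h(L_i).$$
The vector $U$ is $\mathcal G_m$-measurable. The learner $\hat u=U^\top h/|U|$, set to zero if $U=0$, has $\|\hat u\|\le1$ and
$$\frac N{\sqrt n}Z=|U|+\frac{U^\top(V+V')}{|U|}.\tag{6}$$

Couple $S$ with a Bernoulli sample that differs from it at $o_{\mathbb P}(n)$ sites. By finite-range dependence, the empirical mean and covariance of the bounded vectors $(c_i,h(L_i)-c_i)$, $i\notin S$, converge in probability to $0$ and $\operatorname{diag}(\Sigma,\mathrm{Id}-\Sigma)$. Sums sampled without replacement from a bounded population with convergent covariance are asymptotically normal (Hájek, 1960). Hence the law of $(U,V)$ given $(X,S)$ converges in probability to
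$$\mathcal N\big(0,\tau\operatorname{diag}(\Sigma,\mathrm{Id}-\Sigma)\big),\qquad\tau=\frac{(1-p)(p-s)}{1-s}.$$

The vector $V'$ is a function of $(X,S)$, and Assumption 1 gives $\mathbb E[V'V'^\top]\preceq(\Delta+1)\mathrm{Id}$. In any subsequential limit, $U$, $V$ and $V'$ are therefore independent. In that limit, the last term of (6) has second moment at most $\Delta+2$. Also, $|U|^2$ has mean $\tau\operatorname{tr}\Sigma$ and variance at most $2\tau^2\operatorname{tr}\Sigma$. Chebyshev's inequality gives
$$\liminf_n\mathbb P\big(\sqrt nZ>\sqrt{\tau\Lambda}/2\big)\ge1-C/\Lambda,$$
with $C$ independent of $\Lambda$. Let $\Lambda=\Lambda_n\to\infty$ slowly, and multiply $\hat u$ by $\Lambda_n^{-1/4}$. $\square$

**Example (Every threshold occurs).** Fix $a>0$, and let the $L_t$ be i.i.d. uniform on $[0,1]$. Write the $j$th binary digit of $L_t$ as the sum modulo two of $\lceil aj\rceil$ otherwise uniform bits. Store these bits, one each, in $Y_{t+1},\dots,Y_{t+\lceil aj\rceil}$.

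A digit and its shares occupy an interval of times, and any proper subset of them is i.i.d. So $X_t=(L_t,Y_t)$ is stationary and $1$-dependent. If $B_s$ contains $1,\dots,J$ but not $J+1$, it reveals exactly $\lfloor J/a\rfloor$ digits of $L_0$. Thus
$$K_\infty(s)=\sum_{J\ge0}(1-s)s^J2^{\lfloor J/a\rfloor},$$
and $p_*=2^{-1/a}$, which can be any number in $(0,1)$.

Finally, we show that the folds in Theorem 1 cannot be replaced by a fixed partition that spreads them evenly over time.

**Corollary 6 (Random versus interleaved folds).** Fix $k\ge2$. For every multiple $n\ge6$ of $k$, there is a $2$-dependent series of length $n$, with identical marginals and $K(n-1)\le4$, for which both of the following hold.

(a) With random folds, every learner with $\mathbb E\|\hat u\|^2\le\delta^2$ has $\mathbb E|Z|\le C_k\delta/\sqrt n$.

(b) With folds given by time modulo $k$, some learner with $|\hat\mu-\mu|=\delta$ and $\hat g=g$ makes the cross-fit one-step estimator biased by at least $\delta/9$.

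*Proof.* Apply Lemma 3 to the graph joining times at distance at most two. The union of two nonempty sets more than two apart contains no backbone, so the series is $2$-dependent. Part (a) follows from (4), and from $R(m)\le3$ for small $n$. For (b), the complement of each residue class is a backbone. So $\hat u=\delta\sigma$ can be computed from every training set, and each unit contributes a bias of $\delta\,\mathbb E[w_i\sigma(L_i)]\ge\delta/9$. $\square$

## 4 Concluding Remarks

Our results support the recommendation of Balkus et al. under an explicit condition. On a graph of bounded degree, as-independent cross-fitting works for black-box learners as long as the other units carry bounded information about a held-out covariate. It works because the assignment is random. If the predictive densities of many held-out units moved together, a slightly larger random training set would reveal too much about a single unit.

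The results also give a reason to prefer few folds. Increasing $k$ can move the training fraction past $p_*$, and the worst-case cost grows roughly like $k^{\Delta/2}$ even when the information stays bounded.

Three questions remain. We have not settled validity at $p=p_*$. The two bounds in Corollary 4 differ by a factor $k^{O(\sqrt\Delta)}$. And our lower bounds use learners that know the unit labels and the form of the dependence. They show what a guarantee based on accuracy alone can promise, but they do not show that any particular off-the-shelf algorithm fails.
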